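# Exact Duality for a Quadratic Plus Squares of Quadratics: A Classification of the Leading Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latorre showed that a quadratic plus the square of another quadratic has a semidefinite dual with no gap. We determine how far this extends to several squares. We fix the matrices $A_1,\dots,A_m$ of the squared quadratics and leave all other coefficients free. Before the dual is formed, the objective may be rewritten in any way as a quadratic plus squares of quadratics.

We prove that the gap can be closed on every instance that is bounded below in exactly three cases: the matrices are proportional; all their linear combinations have rank at most two; or there are three variables and $\sum_i(x^TA_ix)^2$ is the square of a positive definite form. For every other choice of the matrices we construct an open set of coercive instances on which every rewriting leaves a gap. For these matrices, no semidefinite program of any size that depends affinely on the coefficients of the objective is exact on all instances. As a consequence, we determine the forms $F$ for which every nonnegative polynomial with leading form $F$ is a sum of squares.

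**Keywords:** Duality Theory, Hidden Convexity, Sums of Squares, Semidefinite Programming

## 1 Introduction

This paper concerns the minimization over $\mathbb R^n$ of quartic polynomials

$$f(x)=q_0(x)+\sum_{i=1}^m\big(x^TA_ix+\ell_i(x)\big)^2,\tag{1}$$

whose data are of two kinds:

- the symmetric matrices $A_1,\dots,A_m$, not all zero, are fixed;
- the quadratic polynomial $q_0$ and the affine functions $\ell_i$ are free.

We write $\mathcal F$ for the resulting class of polynomials.

Latorre [12] regards the sum in (1) as a convex function of a quadratic map, and obtains a semidefinite dual from its conjugate. For $m=1$ he proves that there is no duality gap. For several squares under a quadratic constraint, he leaves the conditions for strong duality open [12, end of Section 3.2]. When the constraint is moved into the objective with a multiplier, that problem takes the form (1).

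The dual depends on how $f$ is written, so a gap may be due only to a poor representation. We therefore allow the best representation of each instance, and ask which matrices guarantee strong duality. This amounts to asking when every nonnegative member of $\mathcal F$ is a sum of squares.

The closest earlier result is due to Blekherman, Smith and Velasco [3]. On an irreducible nondegenerate projective variety with Zariski-dense real points, every nonnegative quadratic form is a sum of squares of linear forms exactly when the variety has minimal degree. This unifies the S-lemma, Hilbert's theorem on ternary quartics [11] and the theorem on biforms in [7]. It supplies our first two positive cases, which are therefore not new.

It does not supply the converse. Its counterexamples need not have the quartic part prescribed by (1), and they may be sums of squares of polynomials that are not linear on the variety. The answer is in fact different: our third case can be destroyed by rescaling the $A_i$, which does not change the variety.

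Some individual leading forms have been studied. Ahmadi, Dibek and Hall [1] give a nonnegative separable quartic plus a quadratic that is not a sum of squares, which settles the forms $x_1^2,x_2^2,x_3^2$. Zhu and Cartis [6, 16] give sufficient conditions for regularized polynomials, including cubics regularized by $\|x\|^4$. Exactness conditions for the Shor relaxation of individual quadratic programs can be found in [15].

Scheiderer [13] proved that the cone of all nonnegative quartics in three or more variables has no semidefinite representation, and [5] treats polynomials with a prescribed support. Our passage from sums of squares to arbitrary semidefinite programs adapts Scheiderer's argument; see also Fawzi [8]. The main new ingredient is the construction of a counterexample inside each class $\mathcal F$.

The contributions are the following:

- A necessary and sufficient condition on $A_1,\dots,A_m$ for strong duality, after rewriting, on all of $\mathcal F$ (Theorem 1);
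- A proof that, when the condition fails, no semidefinite program depending affinely on $f$ is exact on $\mathcal F$ (Theorem 1);
- Instances with a gap for the constrained problem of [12] whenever the condition fails (Corollary 1);
- A version of Hilbert's classification of nonnegative polynomials in which the leading form is prescribed (Theorem 2).

Section 2 defines the dual problems and states the classification. Section 3 proves the positive cases. Section 4 constructs the counterexamples and derives the consequences, and Section 5 concludes. The technical proofs of Section 2 are in Appendix A.

**Notations.** $S^n$ is the space of real symmetric matrices of order $n$. $R_d$ is the space of real forms of degree $d$, and $R_{\le d}$ that of polynomials of degree at most $d$. The product of two spaces of polynomials is the span of the products of their elements. The leading form of a polynomial is its homogeneous part of highest degree. A plane is a two-dimensional real subspace. We set

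$$Q_i(x)=x^TA_ix,\qquad \mathcal Q=\operatorname{span}\{Q_1,\dots,Q_m\},\qquad F=\sum_{i=1}^mQ_i^2,$$

so that $\mathcal F$ is the affine space $F+\mathcal QR_1+R_{\le2}$.

We abbreviate "sum of squares of polynomials" to *sos*. An sos polynomial of bounded degree needs a bounded number of squares, and a bound on the sum bounds every summand. We may therefore pass to limits in decompositions, and the sos cone in $R_{\le 2d}$ is closed.

## 2 Problem Definition and Main Result

### 2.1 Representations and Their Dual Problems

**Definition 1.** A *representation* of $f$ is an identity $f=p_0+\sum_{j=1}^kp_j^2$ with $p_0,\dots,p_k\in R_{\le2}$. Its dual, in the sense of [12], is

$$\sup_{\sigma\in\mathbb R^k,\ \gamma\in\mathbb R}\ \gamma-\tfrac14\|\sigma\|^2\qquad\text{s.t.}\qquad p_0+\sum_{j=1}^k\sigma_jp_j-\gamma\ge0\ \text{ on }\mathbb R^n.\tag{D}$$

The constraint is a linear matrix inequality of order $n+1$.

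**Example 1.** Let $f=(x^2-1)^2+x^2$ in one variable, with $p_0=0$, $p_1=x^2-1$ and $p_2=x$. Averaging the constraint over $x=\pm1$ gives $\gamma\le0$, so the dual value is $0$. The representation $f=\frac34+(x^2-\frac12)^2$ gives the true minimum $\frac34$.

**Proposition 1.** *The polynomial $f-\mu$ is sos if and only if the dual of some representation of $f$ has a feasible point of value $\mu$.*

*Proof.* We have

$$f-\gamma+\tfrac14\|\sigma\|^2=\sum_j\big(p_j-\tfrac12\sigma_j\big)^2+\Big(p_0+\sum_j\sigma_jp_j-\gamma\Big),$$

and a nonnegative quadratic is sos. Conversely, if $f=\mu+\sum_jp_j^2$, take $p_0=\gamma=\mu$ and $\sigma=0$. ∎

We also consider semidefinite programs that are unrelated to (D).

**Definition 2.** An affine space $\mathcal C$ of polynomials has an *exact semidefinite formulation* if there are affine maps $M:\mathcal C\times\mathbb R^k\to S^N$ and $\nu:\mathcal C\times\mathbb R^k\to\mathbb R$ such that

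$$\inf_xf(x)=\sup_u\{\nu(f,u):M(f,u)\succeq0\}\qquad\text{for all }f\in\mathcal C.$$

For $\mathcal C=\mathcal F$, the maps and the sizes $k,N$ may depend on the $A_i$ in any way.

**Remark 1.** For $m=1$, the dual of [12] is equivalent to such a formulation. Write $f=Q_1^2+2Q_1\ell+r$, where $\ell\in R_1$ and $r\in R_{\le2}$ depend affinely on $f$. Maximize $\mu$ subject to the nonnegativity of the quadratic $t^2+2t\ell+r+\sigma(Q_1-t)-\mu$ in $(t,x)$. Minimizing this quadratic over $t$ gives (D).

**Theorem 1.** *The following statements are equivalent.*

*(a) Every $f\in\mathcal F$ that is bounded below has a representation whose dual attains the value $\inf f$.*

*(b) Every nonnegative $f\in\mathcal F$ is sos.*

*(c) $\mathcal F$ has an exact semidefinite formulation.*

*(d) At least one of the following conditions holds:*

- *(C1) the $A_i$ are multiples of a single matrix;*
- *(C2) every linear combination of the $A_i$ has rank at most two;*
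- *(C3) $n=3$ and $F$ is the square of a positive definite quadratic form.*

*In these three cases one can take $N$ at most $n+2$, $\max\{n+4,2n+1\}$ and $10$, respectively.*

**Example 2.** For $\theta>0$, consider the forms $x_1^2+x_2^2-x_3^2$, $\theta x_1x_3$ and $\theta x_2x_3$. On $\mathbb R^3$ they satisfy (d) if and only if $\theta=2$. On $\mathbb R^4$ they never do.

### 2.2 General Properties

We call a nonnegative quartic form *degenerate* if it is a polynomial in two real linear forms, or if it has a real linear factor.

**Lemma 1.** *The form $F$ is degenerate if and only if (C2) holds. In that case, in suitable coordinates, $\mathcal Q\subseteq\operatorname{span}\{x_1^2,x_1x_2,x_2^2\}$ or $\mathcal Q\subseteq x_1R_1$. Moreover, if $F$ is the square of an indefinite form, then (C1) holds.*

**Definition 3.** A polynomial (1), together with its data, is a *stable counterexample* if:

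- $f$ is positive on $\mathbb R^n$;
- $f$ is not sos;
- the homogeneous quadratic part of $q_0$ is positive at every nonzero real zero of $F$.

**Lemma 2.** *A stable counterexample satisfies $f\ge c(1+\|x\|^2)$ for some $c>0$. It remains a stable counterexample under all sufficiently small perturbations of the $A_i$, the $\ell_i$ and $q_0$.*

By Proposition 1, every representation of a stable counterexample has dual value at most $0$, whereas $\min f>0$.

**Proposition 2.** *Let $\mathcal C\subseteq R_{\le4}$ be an affine space that is invariant under the maps $f\mapsto\varepsilon^4f((x-a)/\varepsilon)$, for $a\in\mathbb R^n$ and $\varepsilon>0$. If $\mathcal C$ has an exact semidefinite formulation, then every $f\in\mathcal C$ with $\inf f>0$ is sos.*

The class $\mathcal F$ has this invariance, as is seen from (1).

We also need to compare different decompositions of one form. The *Gram form* of a decomposition $G=\sum_j(x^TB_jx)^2$ is the quadratic form $\Gamma(X)=\sum_j\operatorname{tr}(B_jX)^2$ on $S^n$. Its rank is the dimension of the span of the $B_j$.

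The set $\operatorname{Gram}(G)$ of all Gram forms of $G$ consists of the positive semidefinite $\Gamma$ with $\Gamma(xx^T)=G(x)$. It is compact and convex. Restricting the $B_j$ to a subspace $\Pi$ defines an affine *restriction map* $\operatorname{Gram}(G)\to\operatorname{Gram}(G|_\Pi)$.

## 3 Strong Duality Results for Three Classes of Quartics

### 3.1 Proportional Matrices and Matrices of Rank at Most Two

**Proposition 3** (a consequence of [3]). *Let $U=R_{\le1}+\mathcal Q'$, where $\mathcal Q'$ is the span of one nonzero quadratic form, or $\operatorname{span}\{x_1^2,x_1x_2,x_2^2\}$, or $x_1R_1$. Then every nonnegative polynomial in $UU$ is a sum of squares of elements of $U$.*

*Proof.* A basis of $U$ maps $\mathbb R^n$ onto a dense subset of the real points of a projective variety $X$. In the three cases, $X$ is a quadric hypersurface, a cone over the Veronese surface, or the scroll $S(2,1,\dots,1)$. Each satisfies $\deg X=\operatorname{codim}X+1$. By [3, Theorem 1.1], a quadratic form that is nonnegative on the real points of such a variety equals a sum of squares of linear forms on it. ∎

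Under (C1) or (C2), Lemma 1 gives $\mathcal F\subseteq UU$ for one of these spaces. Their dimensions are $n+2$, $n+4$ and $2n+1$.

### 3.2 The Exceptional Case in Three Variables

We use the following result of Blekherman [2]. *A positive definite quartic form in four variables that lies on the boundary of the sos cone is the sum of the squares of four quadratic forms with no common zero in $\mathbb C^4\setminus\{0\}$.* Indeed, it is shown there that such a quartic needs exactly four squares, and that the squared forms lie in a four-dimensional space without common zeros.

**Proposition 4.** *Every nonnegative polynomial on $\mathbb R^3$ whose leading form is the square of a positive definite quadratic form is sos.*

*Proof.* We may take the leading form to be $\|x\|^4$. Suppose that such an $f$ is not sos. The polynomial $(1+\|x\|^2)^2$ has the same leading form and is interior to the sos cone. The segment from it to $f$ therefore meets the boundary of the cone at a point other than $f$, and the homogenization of that point is positive definite.

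Apply Blekherman's result to this point and keep the terms of degree four. We obtain $\|x\|^4=P_1^2+\dots+P_4^2$, where the $P_j$ have no common zero in $\mathbb C^3\setminus\{0\}$.

The quadratic forms on $S^3$ that vanish on all $xx^T$ are the combinations of the $2\times2$ minors. The Gram form of this decomposition is therefore $(\operatorname{tr}X)^2-\operatorname{tr}(S\operatorname{adj}X)$ for some $S\in S^3$. After a rotation, $S=\operatorname{diag}(s_1,s_2,s_3)$, and

$$\Gamma(X)=\big[(\operatorname{tr}X)^2-s_1X_{22}X_{33}-s_2X_{11}X_{33}-s_3X_{11}X_{22}\big]+s_1X_{23}^2+s_2X_{13}^2+s_3X_{12}^2.$$

If $s_3=0$, the restriction of $\Gamma$ to the plane $x_3=0$ is $(\operatorname{tr}X)^2$. Each $P_j(x_1,x_2,0)$ is then a multiple of $x_1^2+x_2^2$, and $(1,\mathrm i,0)$ is a common zero. Hence $s_3\neq0$, and likewise $s_1,s_2\neq0$.

Since $\Gamma$ has rank at most four, the bracket has rank one. It thus equals $(\pm X_{11}\pm X_{22}\pm X_{33})^2$. Two of these signs agree, which makes one of the $s_j$ zero, a contradiction. ∎

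## 4 Counterexamples for All the Remaining Classes

We begin with an instance that can be checked by hand.

**Example 3.** Let $Q_1=x_1^2-x_2^2-x_1x_3$ and $Q_2=2x_1x_2+x_2x_3$, and let

$$f=Q_1^2+Q_2^2-x_1^2-x_2^2+2x_3^2+1.$$

With $w=x_1+\mathrm ix_2$ and $r=|w|$, we have $Q_1^2+Q_2^2=|w^2-x_3\bar w|^2\ge r^2(r-|x_3|)^2$. Minimizing over $x_3$ gives $f\ge(r^4-r^2+2)/(r^2+2)>0$.

Suppose that $f-\mu$ is sos. The quadratic parts of the summands vanish at the four points with $x_3=1$ and $w^4=w$, so they lie in $\mathcal Q$. After an orthogonal change of the summands, the decomposition is $(Q_1+\ell_1)^2+(Q_2+\ell_2)^2$ plus squares of affine functions.

The $\ell_i$ are constants, because $f$ has no cubic terms and $Q_1,Q_2$ are coprime. Hence $-x_1^2-x_2^2+2x_3^2-2\ell_1Q_1-2\ell_2Q_2$ is positive semidefinite. However, its restriction to $x_3=0$ has trace $-2$. Thus (D) is infeasible for every representation of $f$.

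The general construction rests on two observations. First, a quartic on a plane can force the Gram form of its leading form, and this Gram form may fail to extend to the whole space. Second, a large linear term removes one square from $F$, which creates real zeros and leaves few Gram forms.

### 4.1 An Obstruction from Restriction to a Plane

Let $G_0$ be a positive definite binary quartic form. Any two of its Gram forms differ by a multiple of $\det X$. One of them is positive definite, because $G_0-\varepsilon(x_1^4+x_1^2x_2^2+x_2^4)$ is sos for small $\varepsilon>0$. So $\operatorname{Gram}(G_0)$ is a segment with two distinct endpoints, each of rank at most two.

The *leading Gram form* of an sos decomposition of a quartic is the Gram form of the homogeneous quadratic parts of the summands.

**Lemma 3.** *Let $E\subset\operatorname{Gram}(G_0)$ be closed and omit an endpoint. There is a positive polynomial $g(x_1,x_2)$ with leading form $G_0$ such that no sos decomposition of $g$ has its leading Gram form in $E$.*

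*Proof.* Let $\Gamma^*$ be the omitted endpoint, and choose $\xi\in S^2\setminus\{0\}$ with $\Gamma^*(\xi)=0$. Since $G_0$ is positive definite, $\det\xi\neq0$. Up to sign, one of the following holds:

- $\xi=uu^T-vv^T$, and we set $Z=\{\pm u,\pm v\}$;
- $\xi=\sum_{j=1}^3u_ju_j^T$ with $u_1+u_2+u_3=0$, and we set $Z=\{0,u_1,u_2,u_3\}$.

In both cases the four points satisfy a single affine relation. Consequently, $x^TBx$ agrees on $Z$ with an affine function if and only if $\operatorname{tr}(B\xi)=0$.

Take a decomposition $G_0=\sum_jP_j^2$ with Gram form $\Gamma^*$, and affine functions $a_j$ with $a_j=P_j$ on $Z$. Put $g_0=\sum_j(P_j-a_j)^2$. In any sos decomposition of $g_0$ the summands vanish on $Z$, so its leading Gram form $\Gamma^*+t\det$ vanishes at $\xi$. This forces $t=0$.

Now take $g=g_0+\eta$. If the conclusion failed along a sequence $\eta\downarrow0$, a limit of decompositions would give $\Gamma^*\in E$. ∎

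**Lemma 4.** *Let $n=3$ and $G=\sum_{i<m}Q_i^2$. Suppose that a plane $\Pi$ has the following properties:*

1. *$G|_\Pi$ is positive definite;*
2. *$\mathcal Q$ contains two forms whose restrictions to $\Pi$ are coprime;*
3. *the restriction map $\operatorname{Gram}(G)\to\operatorname{Gram}(G|_\Pi)$ is not onto.*

*Then $\mathcal F$ contains a stable counterexample.*

*Proof.* Let $\Pi=\{x_3=0\}$. The image $E$ of the restriction map is a closed proper subsegment, so Lemma 3 provides a polynomial $g$.

Two coprime binary quadratic forms generate all binary cubic forms. Hence there are linear forms $\ell_i(x_1,x_2)$ and a quadratic $r(x_1,x_2)$ such that

$$h=G+2\sum_{i=1}^mQ_i\ell_i+r$$

satisfies $h(x_1,x_2,0)=g$. For $K\ge1$, define

$$f_K=h+(Q_m+Kx_3)^2+K^{3/2}x_3^2.\tag{2}$$

This polynomial lies in $\mathcal F$, since

$$f_K=q_0+\sum_{i<m}(Q_i+\ell_i)^2+(Q_m+\ell_m+Kx_3)^2,\tag{3}$$

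where $q_0=K^{3/2}x_3^2-2Kx_3\ell_m+r-\sum_{i=1}^m\ell_i^2$.

*Positivity.* Let $\rho=(1+x_1^2+x_2^2)^{1/2}$. We have $g\ge c\rho^4$ for some $c>0$, so there is $\delta>0$ such that $h>0$ whenever $|x_3|\le\delta\rho$. In this region $f_K>0$ by (2).

In the complementary region, $q_0\ge(K^{3/2}-CK)x_3^2$ with $C$ independent of $K$. So $f_K>0$ there by (3), once $K$ is large.

By property 1, the real zeros of $F$ satisfy $|x_3|\ge\delta'\|x\|$ for some $\delta'>0$. The same estimate shows that the quadratic part of $q_0$ is positive at the nonzero ones.

*Absence of a decomposition.* Suppose that $f_K$ is sos along a sequence $K\to\infty$. Write

$$f_K=\|P_K+Kx_3v_K+w_K\|^2,$$

where $P_K$ is a vector of ten quadratic forms, $v_K\in\mathbb R^{10}$, and $w_K$ is a vector of affine functions of $(x_1,x_2)$. From (2) we get two coefficientwise limits:

$$f_K(x_1,x_2,t/K)\to g+(Q_m|_\Pi+t)^2,\qquad K^{-4}f_K(Kx)\to G+(Q_m+x_3)^2.$$

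The vectors $P_K$ are bounded because $\|P_K\|^2=F$. The first limit then shows that $v_K$ and $w_K$ are bounded. Passing to a subsequence with limit $(P,v,w)$, we obtain

$$\|P|_\Pi+tv+w\|^2=g+(Q_m|_\Pi+t)^2,\tag{4}$$

$$\|P+x_3v\|^2=G+(Q_m+x_3)^2.\tag{5}$$

Comparing degrees in (5) gives $\|v\|=1$ and $v^TP=Q_m$. With $T=I-vv^T$, it follows that $\|TP\|^2=G$.

Minimizing both sides of (4) over $t$ gives $\|TP|_\Pi+Tw\|^2=g$. This is a decomposition of $g$ whose leading Gram form lies in $E$, a contradiction. ∎

### 4.2 Problems in Three Variables

In this subsection, zeros of forms are counted projectively.

**Lemma 5.** *Let $G$ be a nondegenerate sos ternary quartic form. Assume that $G$ has two real zeros, or a real zero at which its Hessian has rank at most one. Assume also that, for all planes $\Pi$ in a nonempty open set $\mathcal O$, the form $G|_\Pi$ is positive definite and the restriction map is onto. Then $G$ is a product of complex linear forms.*

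*Proof.* Let $G=\sum_jP_j^2$ be any decomposition. At a real zero of $G$, all $P_j$ vanish and the Hessian equals $2\sum_j\nabla P_j\nabla P_j^T$. Thus, in coordinates that depend only on $G$, all $P_j$ lie in

$$\operatorname{span}\{x_1x_2,\ x_1x_3,\ x_2x_3,\ x_3^2\}\qquad\text{or}\qquad\operatorname{span}\{x_2^2,\ x_1x_3,\ x_2x_3,\ x_3^2\},$$

according to the case. In either space, the ten products of basis elements satisfy exactly one linear relation. Hence $\operatorname{Gram}(G)$ is a segment $[\Gamma_0,\Gamma_1]$.

Since the restriction maps are onto, $\Gamma_0\neq\Gamma_1$, and endpoints are mapped to endpoints. So each $\Gamma_j$ restricts to rank at most two on every $\Pi\in\mathcal O$.

Let $W$ be the span of the forms in a decomposition with Gram form $\Gamma_j$. By Lemma 1, $W$ contains a nonsingular form. Suppose that $\dim W\ge3$, and choose a three-dimensional subspace $W'$ containing that form. Every $\Pi\in\mathcal O$ then lies in the zero set of a nonzero member of $W'$, which is necessarily singular.

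Up to scalars, the singular members of $W'$ form an algebraic set of dimension at most one, and each vanishes on at most two planes. They cannot account for the two-dimensional family $\mathcal O$. Thus $\dim W\le2$.

Each $\Gamma_j$ therefore comes from a factorization $G=p_j\bar p_j$, with $p_j$ a complex quadratic form. If $p_0$ were irreducible, then $p_1$ would equal $cp_0$ or $c\bar p_0$ with $|c|=1$, and so $\Gamma_1=\Gamma_0$. Hence $p_0$ is a product of linear forms. ∎

**Proposition 5.** *Let $n=3$, and suppose that $F$ is neither degenerate nor a square. Then $\mathcal F$ contains a stable counterexample.*

*Proof.* **Step 1: we may assume that $\dim\mathcal Q\le3$ or that $F$ has a real zero.** Suppose that $F$ is positive definite and $\dim\mathcal Q\ge4$. The last requirement of Definition 3 is then empty. It suffices to write $F$ as a sum of three squares whose class is contained in $\mathcal F$.

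If $\mathcal QR_1=R_3$, any three-square decomposition will do, and one exists by Hilbert's theorem [11].

Otherwise, let $\Lambda\neq0$ be a linear functional on $R_3$ that vanishes on $\mathcal QR_1$. The map $\ell\mapsto\Lambda(\ell\,\cdot)$ sends $R_1$ into the annihilator of $\mathcal Q$, which has dimension at most two. If its kernel had dimension two, $\Lambda$ would be a multiple of the evaluation at a real point, and that point would be a zero of $F$.

So the kernel is spanned by one linear form, say $x_3$, and the image is the whole annihilator. This gives $\mathcal Q=x_3R_1+\mathbb RB(x_1,x_2)$ for a nonzero quadratic form $B$. The identity

$$x_3^2\cdot B(x_1,x_2)=B(x_1x_3,x_2x_3)$$

is a quadratic relation among the four basis elements of $\mathcal Q$. Move the Gram form along this relation until its rank drops. This writes $F$ as a sum of three squares from $\mathcal Q$, as required.

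**Step 2: removal of one square.** Assume from now on that $\mathcal F$ contains no stable counterexample. By the hypotheses and Lemma 1, $\mathcal Q$ contains a nonsingular form $N$ and a form $N'$ independent of it. Their pencil has at most three singular members.

Let $e$ be a real projective point that is a zero neither of these members nor of $F$. Some nonsingular member $N_e$ of the pencil vanishes at $e$.

An orthogonal change of $(Q_1,\dots,Q_m)$ preserves (1). We may therefore assume that $Q_i(e)=0$ for $i<m$. These forms span $\mathcal Q_e=\{Q\in\mathcal Q:Q(e)=0\}$. Put

$$G_e=\sum_{i<m}Q_i^2=F-Q_m^2.$$

Since $N_e\in\mathcal Q_e$, the form $G_e$ is nondegenerate. Let $\mathcal O$ be the set of planes on which $N_e$ is definite and $N,N'$ are coprime. This set is open and nonempty, and $G_e$ is positive definite on its members. By Lemma 4, the restriction map is onto for every $\Pi\in\mathcal O$.

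We check the hypothesis of Lemma 5 on the zeros of $G_e$.

- If $F$ has a real zero, that point is a zero of $G_e$ different from $e$.
- If $\dim\mathcal Q=2$, then $G_e$ is a multiple of $N_e^2$ and vanishes on a real conic.
- If $\dim\mathcal Q=3$, then $\mathcal Q_e$ is a pencil with four base points, counted with multiplicity. The nonreal ones come in pairs. So either there is a second real base point, or the gradients at $e$ are dependent and the Hessian has rank at most one.

Hence $G_e$ is a product of complex linear forms.

**Step 3: counting bitangents.** One linear factor of $G_e$ vanishes at $e$, and defines a complex projective line $L_e$. This line is not real, since $G_e$ is nondegenerate. So $e$ is its only real point, and different points $e$ give different lines. On $L_e$ we have $F=Q_m^2$. Thus $F$ restricts to a square on infinitely many lines.

The curve $F=0$ is reduced, because a repeated factor would make $F$ degenerate or a square. It has no point of multiplicity four, because such a point would be unique, hence real, and $F$ would be degenerate.

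All but finitely many lines through a singular point therefore meet the curve transversally at some other point, and $F$ is not a square on them. If $F$ is a square on a line that avoids the singular points, that line is a bitangent or an inflectional tangent. A reduced complex plane curve has finitely many of these, by biduality [9, Chapter 5]. This is a contradiction. ∎

### 4.3 Problems in Any Number of Variables

**Proposition 6.** *If none of (C1)–(C3) holds, then $\mathcal F$ contains a stable counterexample.*

*Proof.* We have $\dim\mathcal Q\ge2$, and some member of $\mathcal Q$ has rank at least three. If $n=3$, Lemma 1 and the failure of (C3) show that Proposition 5 applies.

Let $n\ge4$. Both properties of $\mathcal Q$ survive restriction to a generic three-dimensional subspace. Choose coordinates $x=(u,y)\in\mathbb R^3\times\mathbb R^{n-3}$ in which this subspace is $y=0$. Put $\tilde Q_i(u)=Q_i(u,0)$ and $\tilde F=\sum_i\tilde Q_i^2$.

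We first construct a stable counterexample for the $\tilde Q_i$, regarded as forms on $\mathbb R^n$. If $\tilde F$ is not a square, take the polynomial given by Proposition 5 and add $\|y\|^2$.

Otherwise, Lemma 1 gives $\tilde F=N^2$ with $N$ positive definite on $\mathbb R^3$. Reorder the forms so that $\tilde Q_m$ is not a multiple of $N$. For large $\alpha>0$, set $\theta^2=\alpha/(1+\alpha)$. The sum of the squares of $\tilde Q_1,\dots,\tilde Q_{m-1},\theta\tilde Q_m$ is

$$\Big(N-\frac{\tilde Q_m}{\sqrt{1+\alpha}}\Big)\Big(N+\frac{\tilde Q_m}{\sqrt{1+\alpha}}\Big).$$

The two factors are positive definite and not proportional, so the product is neither degenerate nor a square. Proposition 5 gives a stable counterexample

$$\tilde f(u)=q_0+\sum_{i<m}(\tilde Q_i+\ell_i)^2+\theta^2p^2,\qquad p=\tilde Q_m+\ell_m.$$

Define

$$f=\Big(q_0+\alpha y_1^2+\sum_{j\ge2}y_j^2\Big)+\sum_{i<m}(\tilde Q_i+\ell_i)^2+(p+y_1)^2.$$

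The last requirement of Definition 3 is inherited from $\tilde f$. Moreover,

$$f=\tilde f+(1+\alpha)\Big(y_1+\frac p{1+\alpha}\Big)^2+\sum_{j\ge2}y_j^2,$$

so $f$ is positive. It is not sos, because substituting $y_1=-p/(1+\alpha)$ and $y_j=0$ for $j\ge2$ gives $\tilde f$.

Finally, $Q_i(u,\varepsilon y)\to\tilde Q_i(u)$ as $\varepsilon\to0$. By Lemma 2, the forms $Q_i(u,\varepsilon y)$ have a stable counterexample for small $\varepsilon>0$. Rescaling $y$ gives one for the $Q_i$. ∎

*Proof of Theorem 1.* Proposition 1 shows that (a) and (b) are equivalent. Propositions 3 and 4 show that (d) implies (b). Under (b), the program $\sup\{\mu:f-\mu\text{ is sos}\}$ is an exact semidefinite formulation, which gives (c). The stated sizes result from taking the summands in $U$, or in $R_{\le2}$ under (C3). If (d) fails, Proposition 6, Lemma 2 and Proposition 2 show that (c) fails. ∎

### 4.4 Constrained Problems and Prescribed Leading Forms

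The problem left open in [12] is the minimization of $\Psi=\sum_i(Q_i+\ell_i)^2$ subject to a quadratic constraint $q\le0$. For a representation of $\Psi$, its dual is (D) with $p_0$ replaced by $p_0+\lambda q$, where $\lambda\ge0$ is an additional variable.

**Corollary 1.** *If none of (C1)–(C3) holds, this problem has an instance with the following properties. It satisfies Slater's condition, and its optimal value is $v=\inf(\Psi+q)$. The supremum of the dual values over all representations of $\Psi$ is smaller than $v$.*

*Proof.* Let $f=q_0+\Psi$ be a stable counterexample with minimizer $\bar x$. Adding $\varepsilon\|x-\bar x\|^2$ to $q_0$ makes the minimizer unique, with positive definite Hessian. Small linear terms then move it over a neighborhood. By Lemma 2, we may therefore assume that $\nabla\Psi(\bar x)\neq0$.

Put $q=q_0-q_0(\bar x)$. Then $\nabla q(\bar x)=-\nabla\Psi(\bar x)\neq0$, which gives Slater's condition. Also, $v=\Psi(\bar x)=\inf(\Psi+q)$.

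Suppose that the dual values approach $v$. Then $\Psi+\lambda_kq-\mu_k$ is sos for some $\lambda_k\ge0$ and $\mu_k\to v$. Evaluation at a Slater point bounds $\lambda_k$, so $\Psi+\lambda q-v$ is sos for some $\lambda$. This polynomial vanishes at $\bar x$, so its gradient vanishes there and $\lambda=1$. Hence $f=(\Psi+q-v)+f(\bar x)$ is sos, a contradiction. ∎

In the last result, $F$ is an arbitrary form and all lower-order terms are free.

**Theorem 2.** *Let $F\neq0$ be a nonnegative form of degree $2d\ge4$ in $n\ge2$ variables. Every nonnegative polynomial with leading form $F$ is sos if and only if $2d=4$ and one of the following holds:*

- *$F$ is degenerate;*
- *$F$ is the square of an indefinite quadratic form;*
- *$n=3$ and $F$ is the square of a positive definite quadratic form.*

*For every other nonnegative quartic form $F$, the space $F+R_{\le3}$ has no exact semidefinite formulation.*

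*Proof.* *Sufficiency.* Let $f\ge0$ have leading form $F$ and cubic part $f_3$. Then $f_3$ vanishes at the real zeros of $F$. So $N$ divides $f_3$ if $F=N^2$ with $N$ indefinite. If $x_1$ divides $F$, then $x_1^2$ divides $F$ and $x_1$ divides $f_3$.

If $F=F(x_1,x_2)$, consider $f(tx_1,tx_2,t^2x_3,\dots,t^2x_n)$ as $t\to\infty$. The coefficients of $t^6$ and $t^5$ are cubic forms, so nonnegativity forces them to vanish in turn. Hence $f_3$ has degree at most one in $x_3,\dots,x_n$.

In each of these cases Proposition 3 applies. The remaining case is Proposition 4.

*Necessity for quartics.* If $F$ is not sos, neither is $F+1$. If $F$ is sos and not in the list, it has a decomposition that violates (C1)–(C3). Any decomposition will do when $F$ is not a square. When $F=(x_1^2+\dots+x_k^2)^2$ with $k\ge3$ and $n\ge4$, use $F=\sum_{i,j\le k}(x_ix_j)^2$. Proposition 6 gives a counterexample in these cases, and Proposition 2 gives the last assertion.

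*Necessity in higher degree.* Stengle's sextic $S=x_1^3+(x_1^3+x_1-x_2^2)^2$ is nonnegative and not sos [14]. If $2d\ge8$, then $S+\varepsilon F$ is not sos for small $\varepsilon>0$, and we divide it by $\varepsilon$.

If $2d=6$, we may assume that $F=\sum_jC_j^2$. After changes of the coordinates and of the summands, $C_1=1$ and all other $C_j=0$ at the point $(1,0,\dots,0)$. With $C_j^\varepsilon=C_j(x_1,\varepsilon x_2,\dots,\varepsilon x_n)$, consider

$$(C_1^\varepsilon+x_1-x_2^2)^2+\sum_{j\ge2}(C_j^\varepsilon)^2+x_1^3+\eta(1+\|x\|^2)^2.$$

As $\varepsilon\to0$, this tends to $S+\eta(1+\|x\|^2)^2$, which is positive and not sos for a fixed small $\eta>0$. The sum of the last two terms is positive outside a fixed ball. So for small $\varepsilon>0$ the polynomial is positive and not sos. Rescaling $x_2,\dots,x_n$ makes its leading form $F$. ∎

## 5 Conclusions

We determined the matrices for which the strong duality result of [12] extends, after rewriting, from one squared quadratic to several. Beyond the proportional case, only the spaces of rank at most two and one exceptional family in three variables remain. For all other matrices the gap persists on an open set of instances, and no semidefinite formulation that is affine in the objective is exact on the whole class.

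The classification concerns guarantees that hold for all lower-order data. It does not decide strong duality for an individual instance, and it does not exclude programs that depend nonlinearly on the coefficients. The finer classification in which the $\ell_i$ are also fixed, and only $q_0$ varies, is not settled here.

## Appendix A Technical Proofs

*Proof of Lemma 1.* If $F$ depends only on $x_1,x_2$, then $|Q_i|\le C(x_1^2+x_2^2)$, so each $Q_i$ depends only on $x_1,x_2$. If $x_1$ divides $F$, each $Q_i$ vanishes on $x_1=0$. Conversely, either inclusion in the statement implies both degeneracy and (C2).

It remains to derive one of the inclusions from (C2). If no member of $\mathcal Q$ has rank two, then $\mathcal Q$ is spanned by a square. Otherwise, choose coordinates in which some member has matrix $A=\operatorname{diag}(A',0)$, with $A'\in S^2$ invertible. Let

$$B=\begin{pmatrix}B'&C\\C^T&D\end{pmatrix}$$

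be any member. The Schur complement $tD-t^2C^T(A'+tB')^{-1}C$ of $A+tB$ vanishes for small $t$. So $D=0$ and $C^TA'^{-1}C=0$. If $A'$ is definite, then $C=0$, and the first inclusion holds.

Otherwise, take $A$ to be the matrix of $x_1x_2$. Every member then has the form $B'(x_1,x_2)+x_1a_1+x_2a_2$, where $a_1,a_2$ are linear in the other variables and $a_1a_2=0$. A vector space is not the union of two proper subspaces, so we may assume that $a_2=0$ for all members.

The rank bound now forces, for each member, either $a_1=0$ or a zero coefficient of $x_2^2$. By the same argument, one of these alternatives holds for all members. They give the two inclusions.

Finally, a polynomial that vanishes on the real zeros of an indefinite quadratic form $N$ is divisible by $N$. This follows from the sign-changing criterion [4, Theorem 4.5.1], applied to the irreducible factors of $N$. If $F=N^2$, it applies to every $Q_i$. ∎

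*Proof of Lemma 2.* Let $Q_0$ be the homogeneous quadratic part of $q_0$. By compactness, $\max\{Q_0,F\}\ge c'>0$ on the unit sphere, uniformly for nearby data. We have both $f\ge q_0$ and $f=F+O(\|x\|^3)$ as $\|x\|\to\infty$. Hence $f\ge\frac12c'\|x\|^2$ outside a fixed ball, again uniformly. Positivity on that ball is an open condition. So is the failure to be sos, since the sos cone is closed. ∎

*Proof of Proposition 2.* The argument combines the factorization theorem of [10] with the local argument of [8, 13].

Append the diagonal entries $\nu(f,u)$ and $1$ to $M$, and let $\mathcal S=\{(f,u):M(f,u)\succeq0\}$. Every $f\in\mathcal C$ with $\inf f>0$ occurs in $\mathcal S$, and we may assume that such an $f$ exists. For each $x$, the affine function $(f,u)\mapsto f(x)$ is nonnegative on $\mathcal S$.

Restrict to the affine hull of $\mathcal S$ and discard the common kernel of the matrices. Slater's condition then holds, and semidefinite duality yields a square matrix $C(x)$ with

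$$f(x)=\operatorname{tr}\big(C(x)^TM(f,u)C(x)\big)=\|M(f,u)^{1/2}C(x)\|_F^2\qquad\text{for all }(f,u)\in\mathcal S.$$

This condition on $(x,C)$ is semialgebraic. We may therefore choose $C(x)$ semialgebraically, and it is then smooth near some closed ball $\mathcal B$ [4]. Let $a$ be the center of $\mathcal B$, and let $H$ be the finite-dimensional space of functions on $\mathcal B$ spanned by the entries of $C$.

Fix $f\in\mathcal C$ with $\inf f>0$. For $0<\varepsilon\le1$, the invariance of $\mathcal C$ gives

$$\varepsilon^4f\big((x-a)/\varepsilon\big)=\sum_j\varphi_{j,\varepsilon}(x)^2\quad\text{on }\mathcal B,$$

with a fixed number of functions $\varphi_{j,\varepsilon}\in H$. The left side is bounded uniformly in $\varepsilon$. All norms on $H$ are equivalent, so the third derivatives of the $\varphi_{j,\varepsilon}$ are uniformly bounded as well.

For small $\varepsilon$ and $\|y\|\le1$, Taylor's formula gives

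$$\varepsilon^{-2}\varphi_{j,\varepsilon}(a+\varepsilon y)=T_{j,\varepsilon}(y)+O(\varepsilon),\qquad T_{j,\varepsilon}\in R_{\le2}.$$

Thus $f(y)=\sum_j(T_{j,\varepsilon}(y)+O(\varepsilon))^2$ on the unit ball, and the $T_{j,\varepsilon}$ are bounded. A convergent subsequence yields $f=\sum_jT_j^2$. ∎
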